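# Sharp Rates and Efficiency for Optimal Transport Weights in Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal Optimal Transport (COT; Dunipace, 2021) reweights each treatment group to minimize its Sinkhorn divergence from the full sample. Its existing theory states an $n^{-1/2}$ rate of convergence and semiparametric efficiency. We determine the true rates under strict overlap. For arbitrary bounded covariates, the minimized divergence is of order $n^{-2}$ in the worst case. For the quadratic cost and a density bounded above and below on a $d$-dimensional polytope, it is $\exp\{-\Theta(n^{1/(2d)}\log n)\}$, and the $n^{-1/2}$ bound on the transport cost improves to the exact order $n^{-1}$. In the same setting, the minimizer uses only about $\sqrt n$ units. The treatment effect estimator therefore converges at the exact rate $n^{-1/4}$ in every dimension, so the efficiency theorem for COT fails as stated. We repair it: the least dispersed near-minimizer is efficient, even when its divergence is stretched-exponentially small. With a shrinking entropic penalty, it is efficient for every outcome smoothness $s>d/2$, with no smoothness required of the propensity score.

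## 1 Introduction

Weighting estimators remove confounding by making the covariates in each treatment group resemble those of a target sample. Many methods match a chosen list of moments. Dunipace (2021) proposed matching the whole distribution, by minimizing the Sinkhorn divergence $S_\lambda$ over nonnegative weights.

Two theorems support that proposal. His Theorem 1 states that the weighted sample converges to the covariate distribution, with error $O(n^{-1/2})$ in the expected entropic transport cost. His Theorem 2 states that the resulting estimator is semiparametrically efficient if, in addition, the minimized divergence is $o_p(n^{-1/2})$. That condition is assumed there and supported by numerical experience.

We prove the condition, and find that the divergence is far smaller than it requires. We give matching upper and lower bounds, both in the worst case and for continuous covariates. The lower bound then lets us describe the minimizer. A few units near a corner of the covariate space limit the attainable balance, and the optimizer discards all but about $\sqrt n$ units in reaching that limit. Exact COT is thus not $\sqrt n$-consistent, although it still permits normal inference. A very small tolerance in the optimization, used to spread out the weights, restores efficiency.

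Section 2 fixes the causal model. Section 3 states the results, Section 4 compares them with earlier work, and Section 5 discusses their limits. All proofs are in Appendix A.

## 2 Setup

### 2.1 The potential outcomes framework

We observe $n$ independent copies of $(X,Z,Y)$, with covariates $X\in\mathbb R^d$, treatment $Z\in\{0,1\}$ and potential outcomes $Y(0),Y(1)$. Let $\alpha$ be the law of $X$, and let $a=n^{-1}\sum_i\delta_{X_i}$. Write
$$e_z(x)=P(Z=z\mid X=x),\quad \mu_z(x)=E\{Y(z)\mid X=x\},\quad \sigma_z^2(x)=\operatorname{var}\{Y(z)\mid X=x\}.$$
Put $I_z=\{i:Z_i=z\}$, and let $\Delta_z$ be the set of probability measures $\sum_{i\in I_z}w_i\delta_{X_i}$. We write $\mathbb I=[-1,1]^d$. The notation $A_n\asymp_p r_n$ means that $A_n/r_n$ and $r_n/A_n$ are both $O_p(1)$.

### 2.2 Causal estimands

The target is $\tau=E\{Y(1)-Y(0)\}$. Weights that sum to one in each group give the estimator
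$$\tau(w)=\sum_i(2Z_i-1)w_iY_i .$$
Our benchmarks are the inverse propensity weights $w_i^\star=1/\{ne_{Z_i}(X_i)\}$ and the efficiency bound of Hahn (1998),
$$V_{\rm opt}=E\left[\frac{\sigma_1^2(X)}{e_1(X)}+\frac{\sigma_0^2(X)}{e_0(X)}+\{\mu_1(X)-\mu_0(X)-\tau\}^2\right].$$

### 2.3 Identifying assumptions

**Assumption 1.** There is no interference, and $Y=Y(Z)$.

**Assumption 2.** $\{Y(0),Y(1)\}$ is independent of $Z$ given $X$, and $e_0,e_1\ge\zeta$ for some $\zeta\in(0,1/2]$.

Dunipace (2021) asks only that $e_0,e_1>0$. Theorem 1 below shows that no uniform rate is possible without a quantitative version of this condition.

## 3 Causal Optimal Transport

### 3.1 General properties of entropic transport

For a symmetric cost $c\ge0$ with $c(x,x)=0$ and a penalty $\lambda>0$, let
$$\mathrm{OT}_\lambda(\omega,\nu)=\min_\pi\Big\{\int c\,d\pi+\lambda\,\mathrm{KL}(\pi\mid\omega\otimes\nu)\Big\},$$
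where $\pi$ ranges over couplings of $\omega$ and $\nu$. The Sinkhorn divergence is
$$S_\lambda(\omega,\nu)=\mathrm{OT}_\lambda(\omega,\nu)-\tfrac12\mathrm{OT}_\lambda(\omega,\omega)-\tfrac12\mathrm{OT}_\lambda(\nu,\nu).$$
Throughout, $c$ is $C^\infty$ and $G=e^{-c/\lambda}$ is a positive definite universal kernel. The main example is the quadratic cost $|x-y|^2$.

We use the following facts about compactly supported $\omega,\nu$ from Feydy et al. (2019, Theorem 1 and Propositions 1–2). There are positive continuous functions $u,v$, unique up to $(tu,v/t)$, such that
$$u(x)\int G(x,y)v(y)\,d\nu(y)=1=v(y)\int G(x,y)u(x)\,d\omega(x)\quad\text{for all }x,y. \tag{1}$$
They maximize
$$\lambda\Big\{\int\log u\,d\omega+\int\log v\,d\nu+1-\iint u(x)G(x,y)v(y)\,d\omega(x)\,d\nu(y)\Big\}, \tag{2}$$
and the maximum is $\mathrm{OT}_\lambda(\omega,\nu)$. When $\omega=\nu$ we take $u=v=:g_\nu$. The map $S_\lambda(\cdot,\nu)$ is convex, and its gradient at $\omega$ is $\lambda\log(u/g_\omega)$.

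### 3.2 Problem formulation

The COT weights, without optional moment constraints, are
$$\hat w_z\in\operatorname*{argmin}_{w\in\Delta_z}S_\lambda(w,a). \tag{3}$$
For a tolerance $\eta>0$, we define the *stabilized* COT weights by the convex program
$$\tilde w_z=\operatorname{argmin}\Big\{\sum_{i\in I_z}w_i^2:\ w\in\Delta_z,\ S_\lambda(w,a)\le S_\lambda(\hat w_z,a)+\eta\Big\}. \tag{4}$$
We write $\hat w_i$ and $\tilde w_i$ for the weights of unit $i$ in its own group, and set $\hat\tau=\tau(\hat w)$ and $\tilde\tau=\tau(\tilde w)$. If a group is empty, its weighted measure is set to $a$ and the estimators to zero.

### 3.3 Convergence

Our first result needs no density.

**Theorem 1.** *Fix $\lambda>0$ and let Assumption 2 hold.*

*(a) If $\alpha$ is supported in $\mathbb I$, then*
$$E\,S_\lambda(\hat w_z,a)\le C(\zeta n)^{-2},$$
*where $C$ depends only on $c,d,\lambda$. Whenever $\zeta n\ge2$, some such law has $E\,S_\lambda(\hat w_z,a)\ge C^{-1}(\zeta n)^{-2}$.*

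*(b) If $c$ is quadratic and $\alpha$ is subgaussian, then $S_\lambda(\hat w_z,a)=O_p\{(\log n)^{2d+2}/n\}$. For each large $n$, some law with $Ee^{|X|^2/\lambda}\le2$ and $e_z=1/2$ has $S_\lambda(\hat w_z,a)\ge\lambda\log n/(3n)$ with probability at least $1/10$.*

For fixed $\lambda$, the condition $S_\lambda(\hat w_z,a)=o_p(n^{-1/2})$ therefore holds for both bounded and subgaussian covariates. The worst cases come from rare, isolated covariate values. With continuous covariates, much more is true.

**Assumption 3.** The cost is quadratic. The law $\alpha$ is supported on a convex polytope $\mathcal X\subseteq\mathbb I$ with nonempty interior, where it has a density bounded above and away from zero.

The density need not be continuous. Any polytope can be rescaled into $\mathbb I$, which changes $\lambda$ by a constant factor. From now on,
$$\kappa=n^{1/(2d)}.$$

**Theorem 2.** *Let Assumptions 2–3 hold, and fix $0<b<1/(2d)$ and $\delta>0$. There is a constant $C$ such that, for all large $n$ and with probability at least $1-\delta$, the following hold for both groups and all $\lambda\ge n^{-b}$:*

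*(a)* $\quad(\lambda\kappa)^{-C\kappa}\le S_\lambda(\hat w_z,a)\le(\lambda\kappa)^{-\kappa/C}$;

*(b)* $\quad\#\{i\in I_z:\hat w_i>0\}\le C\sqrt n\quad$ *and* $\quad\max_{i\in I_z}\hat w_i\le C/\sqrt n$.

For fixed $\lambda$, part (a) says that $-\log S_\lambda(\hat w_z,a)\asymp_p n^{1/(2d)}\log n$. By part (b), the number of units used and the effective sample size $1/\sum_{i\in I_z}\hat w_i^2$ are both $\asymp_p\sqrt n$.

The range of $\lambda$ covers every sequence allowed by Assumption 4 of Dunipace (2021). That assumption forces $\lambda\ge n^{-b}$ for large $n$, with $b=1/(2\lceil5d/4\rceil+4)<1/(2d)$.

We also obtain the exact order of the quantity that his Theorem 1 bounds by $O(n^{-1/2})$.

**Corollary 1.** *Under Assumptions 2–3 with $\lambda$ fixed, there is a constant $C$ such that, for all large $n$,*
$$-\frac Cn\le E\{\mathrm{OT}_\lambda(\hat w_z,a)-\mathrm{OT}_\lambda(\alpha,\alpha)\}\le-\frac1{Cn}.$$

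These results are proved in Appendices A.2–A.4.

### 3.4 Statistical inference

Inference requires a condition on the outcomes.

**Assumption 4.** The functions $\mu_0,\mu_1$ belong to the Hölder space $C^s(\mathbb I)$. The variances $\sigma_z^2$ are bounded away from zero, and $E[\{Y(z)-\mu_z(X)\}^4\mid X]$ is bounded.

**Theorem 3.** *Let Assumptions 1–4 hold with $s>d/2$. Let $\lambda\ge n^{-b}$, for a fixed $b<1/(2d)$, be chosen without using the outcomes. Put $v_n=\sum_i\hat w_i^2\sigma^2_{Z_i}(X_i)$. Then*
$$v_n\asymp_p n^{-1/2}\qquad\text{and}\qquad(\hat\tau-\tau)/\sqrt{v_n}\ \xrightarrow{d}\ N(0,1).$$
*The same holds with $v_n$ replaced by $\hat v_n=\sum_i\hat w_i^2\{Y_i-\hat\mu_{Z_i}(X_i)\}^2$, for any uniformly consistent estimators $\hat\mu_z$.*

In particular, $\sqrt n\,|\hat\tau-\tau|\to\infty$ in probability. For a concrete case, let $X$ be uniform on $\mathbb I$, let $Z$ be a fair coin, and let $Y(0)=Y(1)$ be standard normal, with $X$, $Z$ and the outcome independent. Fix $\lambda$. Every hypothesis of Theorem 2 in Dunipace (2021) then holds, and its conclusion fails. The proof given there passes from weak convergence of $\hat w_z$ to convergence of the individual values $n\hat w_i$ to $1/e_z(X_i)$. By Theorem 2(b), almost all of those values are zero.

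The stabilized weights avoid this problem.

**Theorem 4.** *Let Assumptions 1–4 hold, together with one of the following:*

*(a) $\lambda$ is fixed and $\eta=n^{-k_n}$, where $n^{1/(2s)}=o(k_n)$ and $k_n=o(\kappa)$;*

*(b) $s>d/2$, $\lambda=n^{-2/d}(\log n)^{10}$ and $\eta=n^{-7}$.*

*Then $P\{S_\lambda(\tilde w_z,a)\le2\eta\}\to1$, $\ n\sum_i(\tilde w_i-w_i^\star)^2\to0$ in probability, and*
$$\sqrt n(\tilde\tau-\tau)\ \xrightarrow{d}\ N(0,V_{\rm opt}).$$

In case (a), the choice $\eta=\exp(-n^{1/(2d)})$ works for all $s>d$. More generally, $\log(1/\eta)$ may be as close as we like to order $\kappa\log n$, which by Theorem 2 no nonnegative weights can exceed. In case (b), one tuning works for all $s>d/2$. Neither case uses an outcome model, sample splitting or smoothness of $e_z$. The proofs are in Appendices A.5 and A.6.

### 3.5 Practical considerations

**Hyperparameter tuning.** Theorem 2 is uniform in $\lambda$. Selecting $\lambda\ge n^{-b}$ by a design-based rule, such as the bootstrap of Dunipace (2021), therefore cannot improve the $n^{-1/4}$ rate of exact COT.

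**Weight estimation.** Problems (3) and (4) can have objective values closer than machine precision and yet give estimators with different rates. Theorem 3 does not describe a solver that stops early. Problem (4) specifies which near-minimizer to use.

## 4 Connections to Existing Methods

**Rates for entropic transport.** For unweighted empirical measures with compact support, del Barrio et al. (2023) and Rigollet and Stromme (2022) obtain $O(1/n)$ bias for the entropic cost. Corollary 1 carries this order over to the optimized weights. Lavenant et al. (2024) study the Hessian of $S_\lambda$ through the self-transport kernel that we also use. Kokot and Luedtke (2025) use a second-order expansion to build polylogarithmic coresets with error $o_p(1/n)$. Our Lemma 1 is a crude nonasymptotic form of their reduction to a kernel norm. It builds on Feydy et al. (2019) and on the rounding step of Altschuler et al. (2017).

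**Positive quadrature.** Hayakawa (2026) obtains kernel error $1/n$, up to logarithms, by convex reweighting of a random sample under exponential spectral decay. Theorem 1(a) is a counterpart for the Sinkhorn divergence, with no logarithms and with sharp dependence on overlap. Exact positive rules on random nodes are constructed by Migliorati and Nobile (2018) and Neumayer et al. (2026). Glaubitz (2021) derives fast rates for positive rules applied to analytic integrands.

Our upper bound in Theorem 2(a) follows this line of work. Its duality argument goes back to Mhaskar et al. (2001), and Neumayer et al. use a similar $L^1$ criterion. That endpoints limit the degree of a positive rule is classical for equispaced nodes (Wilson, 1970). To our knowledge, the two-sided rate in Theorem 2(a), the sparsity in Theorem 2(b) and the rate in Theorem 3 are new.

**Self-regularization.** Polyanskiy and Wu (2020) bound the support of a nonparametric maximum likelihood estimator by applying Jensen's formula to its optimality condition. Han et al. (2026) treat higher dimensions. We borrow this use of Jensen's formula. In our problem it bounds the volume of a sublevel set, and a separate argument counts the sample points in that set.

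**Stable and kernel balancing.** Problem (4) applies the minimum-dispersion principle of Zubizarreta (2015) to $S_\lambda$. Comparing the solution with oracle weights follows Hirshberg and Wager (2021). Hirshberg et al. (2019) prove efficiency of kernel weights when the outcome regression lies in the kernel's Hilbert space. Theorem 4 covers regressions far outside the Gaussian space. When nothing is assumed about the smoothness of $e_z$, a uniform $\sqrt n$ rate is impossible for $s<d/2$ (Robins et al., 2009). When $e_z$ is smooth, higher-order estimators can allow rougher outcomes than we do (Robins et al., 2008).

## 5 Summary and Remarks

COT balances continuous covariates at a stretched-exponential rate. Its exact solution has effective sample size of order $\sqrt n$, while its stabilized solution is efficient.

Several limits remain. Theorems 2–4 and Corollary 1 concern the quadratic cost on polytopes. The exponent $1/(2d)$ comes from the vertices, and we expect a different one for smooth boundaries. For general bounded or subgaussian covariates, we bound only the divergence. Finally, the results are asymptotic, and $\kappa$ grows slowly when $d$ is large.

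## References

Altschuler, J., Weed, J. and Rigollet, P. (2017). Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*.

del Barrio, E., González-Sanz, A., Loubes, J.-M. and Niles-Weed, J. (2023). An improved central limit theorem and fast convergence rates for entropic transportation costs. *SIAM J. Math. Data Sci.* 5.

Ditzian, Z. and Totik, V. (1987). *Moduli of Smoothness*. Springer.

Dunipace, E. A. (2021). Optimal transport weights for causal inference. arXiv:2109.01991.

Feydy, J., Séjourné, T., Vialard, F.-X., Amari, S., Trouvé, A. and Peyré, G. (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*.

Glaubitz, J. (2021). Construction and application of provable positive and exact cubature formulas. arXiv:2108.02848.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.

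Han, Y., Shen, Y. and Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

Hayakawa, S. (2026). Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705.

Hille, E., Szegő, G. and Tamarkin, J. D. (1937). On some generalizations of a theorem of A. Markoff. *Duke Math. J.* 3.

Hirshberg, D. A., Maleki, A. and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.

Kokot, A. and Luedtke, A. (2025). Coreset selection for the Sinkhorn divergence and generic smooth divergences. arXiv:2504.20194.

Lavenant, H., Luckhardt, J., Mordant, G., Schmitzer, B. and Tamanini, L. (2024). The Riemannian geometry of Sinkhorn divergences. arXiv:2405.04987.

Mhaskar, H. N., Narcowich, F. J. and Ward, J. D. (2001). Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Math. Comp.* 70.

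Migliorati, G. and Nobile, F. (2018). Stable high-order randomized cubature formulae in arbitrary dimension. arXiv:1812.07761.

Neumayer, S., Schäfer, M. and Ullrich, T. (2026). Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.

Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Rigollet, P. and Stromme, A. J. (2022). On the sample complexity of entropic optimal transport. arXiv:2206.13472.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Wilson, M. W. (1970). Necessary and sufficient conditions for equidistant quadrature formula. *SIAM J. Numer. Anal.* 7.

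Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *J. Amer. Statist. Assoc.* 110.

## A Proofs

We treat one group $z$ at a time and take $n\ge2$. Positive constants $C,C_0,c_0,\dots$ never depend on $n$. They depend on $\lambda$ only in statements where $\lambda$ is fixed. The norm $\|\cdot\|_\infty$ is the supremum over $\mathbb I$.

### A.1 Preliminary lemmas

Let $\mathcal H$ be the reproducing kernel Hilbert space of $G$. For a signed measure $\sigma$, put
$$\|\sigma\|_G=\Big(\iint G\,d\sigma\,d\sigma\Big)^{1/2}=\sup_{\|f\|_{\mathcal H}\le1}\int f\,d\sigma .$$
The self-transport kernel is $K_\nu(x,y)=g_\nu(x)G(x,y)g_\nu(y)$, and its norm is $\|\sigma\|_{K_\nu}=\|g_\nu\sigma\|_G$. By (1), $\int K_\nu(x,y)\,d\nu(y)=1$. Hence $\langle\sigma,\nu\rangle_{K_\nu}$ is the total mass of $\sigma$.

Suppose $c\le\bar c$ on a compact set carrying $\nu$. On that set, (1) gives $1\le g_\nu(x)\int g_\nu\,d\nu\le e^{\bar c/\lambda}$. Integrating gives the same bounds for $(\int g_\nu\,d\nu)^2$, so
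$$e^{-\bar c/\lambda}\le g_\nu\le e^{\bar c/\lambda},\qquad e^{-3\bar c/\lambda}\le K_\nu\le e^{2\bar c/\lambda}. \tag{5}$$
Write $g=g_a$ and $K=K_a$. Since $\sum_jK(X_i,X_j)=n$ and $K(x,x)=g(x)^2$, at the sample points we have
$$K\le n,\qquad n^{-1/2}\le g\le n^{1/2}. \tag{6}$$
The lower bound uses $1/g\le\int g\,da$.

**Lemma 1.** *Let $\omega,\nu$ be probability measures on a compact set on which $m\le K_\nu\le M$. Put $D=\|\omega-\nu\|_{K_\nu}$, $h(y)=\int K_\nu(x,y)\,d\omega(x)$, and*
$$\Phi=\mathrm{OT}_\lambda(\omega,\nu)-\lambda\int\log g_\nu\,d(\omega+\nu),\qquad\Psi=2\lambda\int\log g_\nu\,d\omega-\mathrm{OT}_\lambda(\omega,\omega).$$
*Then $S_\lambda(\omega,\nu)=\Phi+\Psi/2$, $\ |h-1|\le\sqrt MD$, and*
$$\frac{\lambda D^2}{(1+M)^2}\le\Psi\le\lambda D^2,\qquad0\le\Phi\le\lambda\|h-1\|_{L^1(\nu)}\log\Big(1+\frac{M^{3/2}D}{m}\Big).$$

*Proof.* The identity follows from $\mathrm{OT}_\lambda(\nu,\nu)=2\lambda\int\log g_\nu\,d\nu$. The bound on $h$ follows from $h(y)-1=\langle\delta_y,\omega-\nu\rangle_{K_\nu}$.

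We have $D^2=\iint K_\nu\,d\omega\,d\omega-1$. Taking $u=v=g_\nu$ in the dual (2) for $\mathrm{OT}_\lambda(\omega,\omega)$ therefore gives $\Psi\le\lambda D^2$.

For the lower bound, let $\varphi=g_\omega/g_\nu$ and $D'=\|\varphi\omega-\nu\|_{K_\nu}$. By (1), $\int K_\nu(x,y)\varphi(y)\,d\omega(y)=1/\varphi(x)$. Consequently $D'^2=2(1-\int\varphi\,d\omega)$ and $|1/\varphi-1|\le\sqrt MD'$. Thus
$$\Psi=-2\lambda\int\log\varphi\,d\omega\ge\lambda D'^2 .$$
Since $\int\varphi\,d\omega\le1$, we also have $\|\omega-\varphi\omega\|_{K_\nu}\le\sqrt M\int\varphi\,|1/\varphi-1|\,d\omega\le MD'$. Hence $D\le(1+M)D'$.

Finally, $\rho=K_\nu\cdot(\omega\otimes\nu)$ is a probability measure with marginals $\omega$ and $h\nu$. By the definition of $\mathrm{OT}_\lambda$, $\Phi=\lambda\min_\pi\mathrm{KL}(\pi\mid\rho)\ge0$, where $\pi$ couples $\omega$ and $\nu$. Let $\theta=\frac12\|h-1\|_{L^1(\nu)}$. If $\theta=0$, take $\pi=\rho$. Otherwise set
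$$r(x)=\int K_\nu(x,y)\{1-1/h(y)\}_+\,d\nu(y)\le M\theta,\qquad\pi=\frac{\rho}{\max\{h(y),1\}}+\frac{(r\omega)\otimes\{(1-h)_+\nu\}}{\theta}.$$
Because $\int r\,d\omega=\int(1-h)_+\,d\nu=\theta$, this is a coupling. Its density $f=d\pi/d\rho$ satisfies $\int|f-1|\,d\rho\le2\theta$ and $(1+\sqrt MD)^{-1}\le f\le1+M^{3/2}D/m$. The bound on $\Phi$ now follows from $\mathrm{KL}(\pi\mid\rho)\le\int(f-1)\log f\,d\rho$. ∎

For a probability measure $\omega$ on the sample, write $D(\omega)=\|\omega-a\|_K\le\sqrt n$. Suppose the sample lies in $\mathbb I$. Lemma 1 with (5) and (6) gives
$$C^{-1}D(\omega)^2\le S_\lambda(\omega,a)\le CD(\omega)^2\qquad\text{for fixed }\lambda, \tag{7}$$
$$\frac{\lambda D(\omega)^2}{8n^2}\le S_\lambda(\omega,a)\le C(1+\lambda)\,n\,D(\omega)\qquad\text{for all }\lambda>0. \tag{8}$$

The next lemma converts these norms into balance of test functions.

**Lemma 2.** *Let the cost be quadratic, let the sample lie in $\mathbb I$, and let $\omega$ be a probability measure on the sample. Let $p$ be a polynomial of degree at most $k\ge1$, let $s>0$, and put $r=\sqrt{\lambda\log n}$.*

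*(i) For $y\in\mathbb I$ and any signed measure $\sigma$ on $\mathbb I$,*
$$\Big|\int p\,G(\cdot,y)\,d\sigma\Big|\le\{C(1+\lambda k)\}^{k/2}\|p\|_\infty\|\sigma\|_G .$$

*(ii) $|\int p\,d(\omega-a)|\le\sqrt n\,\{C(1+\lambda k)\}^{k/2}\|p\|_\infty D(\omega)$.*

*(iii) If $x$ is within distance $r$ of a sample point, then $\int|x-y|^sK(x,y)\,da(y)\le Cr^s$.*

*(iv) If $\lambda\le1$ and $f\in C^s(\mathbb I)$, then $|\int f\,d(\omega-a)|\le C\|f\|_{C^s}\{r^s+\sqrt nD(\omega)\}$.*

*Proof.* Expanding $G(x,x')=G(x,y)G(x',y)e^{2(x-y)\cdot(x'-y)/\lambda}$ gives
$$\|\sigma\|_G^2=\sum_\beta\frac{(2/\lambda)^{|\beta|}}{\beta!}\Big\{\int(x-y)^\beta G(x,y)\,d\sigma(x)\Big\}^2 .$$
Write $p=\sum_\beta p_\beta(x-y)^\beta$. Bernstein's growth inequality in each variable bounds $|p|$ by $7^{dk}\|p\|_\infty$ on the complex polydisc $\{|x_j|\le3\}$. Cauchy's estimates then give $\sum|p_\beta|\le C^k\|p\|_\infty$. Since $\beta!(\lambda/2)^{|\beta|}\le(1+\lambda k)^k$ for $|\beta|\le k$, the Cauchy–Schwarz inequality proves (i).

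For (ii), write $p(x)=\int p(x)K(x,y)\,da(y)$. Apply (i) with $\sigma=g(\omega-a)$, and use $\int g\,da\le\sqrt n$.

For (iii), the nearby sample point gives $1/g(x)\ge n^{-5/2}$, by (1) and (6). So $K(x,y)\le n^{3-t^2}$ at any sample point $y$ with $|x-y|=tr$. For $t\ge2$, the product $t^sn^{3-t^2}$ is bounded by a constant. The points with $t<2$ contribute at most $(2r)^s$.

For (iv), let $T_yf$ be the Taylor polynomial of $f$ at $y$ of degree $\lceil s\rceil-1$. Put $\bar f(x)=\int T_yf(x)K(x,y)\,da(y)$. By (iii), $|\bar f-f|\le C\|f\|_{C^s}r^s$ on the sample. The argument for (ii) gives $|\int\bar f\,d(\omega-a)|\le C\|f\|_{C^s}\sqrt nD(\omega)$. ∎

### A.2 Proof of Theorem 1

**Lemma 3.** *Condition on $X_1,\dots,X_n$. Let $\mathcal F$ be a compact convex class of functions on the sample, bounded by $B$, with sup-norm covering numbers $N(\epsilon)$. Let $\Gamma=\min_{\omega\in\Delta_z}\max_{f\in\mathcal F}\int f\,d(a-\omega)$, with $\Gamma=0$ if $I_z$ is empty. Under Assumption 2,*
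$$(E\Gamma_+^2)^{1/2}\le\frac{CB}{\zeta n}\sum_{j\ge0}2^{-j}\{1+\log N(2^{-j-1}B)\}.$$

*Proof.* By the minimax theorem, $\Gamma=\int(f-t)\,da$ for some $f\in\mathcal F$, where $t=\max_{i\in I_z}f(X_i)$. With $\epsilon_j=2^{-j}B$, this gives
$$n\Gamma_+\le\sum_{j\ge0}2\epsilon_j\,\#\{i:f(X_i)>t+\epsilon_j\}.$$
Fix a minimal $\epsilon_j/2$-net of $\mathcal F$. For $f'$ in the net, order the units by decreasing $f'$, and let $U(f')$ count those before the first member of $I_z$. Then $P\{U(f')\ge u\}\le e^{-\zeta u}$.

If $f'$ is within $\epsilon_j/2$ of $f$, every unit with $f(X_i)>t+\epsilon_j$ precedes all of $I_z$. The $j$th count is therefore at most $\max_{f'}U(f')$. By a union bound, this maximum has $L^2$ norm at most $C\{1+\log N(\epsilon_j/2)\}/\zeta$. Summing over $j$ finishes the proof. ∎

**Upper bound in (a).** Take $\mathcal F=\{gf:\|f\|_{\mathcal H}\le1\}$, so that $\Gamma=\min_\omega D(\omega)$. The reproducing property gives $|\partial^\beta f(x)|^2\le\partial_x^\beta\partial_y^\beta G(x,y)|_{y=x}$. The unit ball of $\mathcal H$ is thus bounded in $C^{2d}(\mathbb I)$. The Kolmogorov–Tikhomirov entropy bound and (5) give $B\le C$ and $\log N(\epsilon)\le C\epsilon^{-1/2}$. Apply Lemma 3 and (7).

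**Lower bound in (a).** Fix $x\ne y$ in $\mathbb I$. Put mass $q=1/(\zeta n)$ at $y$ and the rest at $x$, with $e_z(y)=\zeta$ and $e_z(x)=1/2$. With probability at least $1/(4e)$, unit 1 is at $x$ in group $z$ and no member of that group is at $y$. Given this event, $\hat w_z=\delta_x$, and $a(\{y\})$ has mean at least $q/4$. Moreover,
$$D(\delta_x)^2\ge2\,a(\{y\})^2g(x)g(y)\{1-G(x,y)\}.$$
The claim follows from (5), (7) and Jensen's inequality.

**Upper bound in (b).** With probability tending to one, $\max_i|X_i|^2\le C\log n$. We condition on such a sample. By (5) and (6), Lemma 1 applies with $m=n^{-C}$ and $M=n$. Take
$$\mathcal F=\Big\{\int K(\cdot,y)\psi(y)\,da(y)+n^{-1/2}gf:\ |\psi|\le1,\ \|f\|_{\mathcal H}\le1\Big\}.$$
Then we may take $B=2$, and $\Gamma=\min_\omega\{\|h-1\|_{L^1(a)}+D(\omega)/\sqrt n\}$.

Each member of $\mathcal F$ is $g$ times an element of $\mathcal H$ of norm at most $2\sqrt n$. It can thus be written as $g\sum_\beta\theta_\beta\phi_\beta$, where $\|\theta\|_2\le2\sqrt n$ and
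$$\phi_\beta(x)=\{(2/\lambda)^{|\beta|}/\beta!\}^{1/2}x^\beta e^{-|x|^2/\lambda}.$$
The sum $\sum_{|\beta|>k}\phi_\beta(x)^2$ is the probability that a Poisson variable with mean $2|x|^2/\lambda$ exceeds $k$. For $\epsilon\le1$, truncation at $k=\lceil C\log(n/\epsilon)\rceil$ therefore costs at most $\epsilon/2$ on the sample. Covering the remaining coefficients at Euclidean precision $\epsilon/(2\sqrt n)$ gives $\log N(\epsilon)\le C\log^{d+1}(n/\epsilon)$.

Lemma 3 now yields $\Gamma=O_p\{(\log n)^{d+1}/n\}$. Lemma 1 yields $S_\lambda(\hat w_z,a)\le C(n\Gamma^2+\Gamma\log n)$, which proves the bound.

**Lower bound in (b).** Put mass $1/n$ at a point $y$ with $|y|^2=\lambda\log n$, and the rest at $0$. With probability at least $1/10$, exactly one unit is at $y$, it is outside $I_z$, and $I_z$ is nonempty. Then $\hat w_z=\delta_0$ and $\mathrm{OT}_\lambda(\delta_0,a)=\lambda\log n/n$. The diagonal coupling gives $\mathrm{OT}_\lambda(a,a)\le\lambda\log(en)/n$. The claim follows once $\log n\ge3$. ∎

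### A.3 Proof of Theorem 2

We first construct well-balanced weights close to $w^\star$. The parameter $J$ will be needed for Theorem 4.

**Lemma 4.** *Under Assumptions 2–3, there are constants $\epsilon_0,c_0,C$ with the following property. For integers $J,k\ge1$ and $0<\epsilon\le\epsilon_0$, there is an event of probability at least*
$$1-CJ^d\exp\{-c_0\epsilon^{2d+2}n/(Jk^2)^d\}$$
*on which, for every $\lambda$ with $\lambda kJ^2\ge\epsilon^{-2}\log n$, some $w^\circ\in\Delta_z$ satisfies*
$$\max_{i\in I_z}\Big|\frac{w_i^\circ}{w_i^\star}-1\Big|\le C\epsilon,\qquad S_\lambda(w^\circ,a)\le C(1+\lambda)n^{3/2}\Big(\frac C{\lambda kJ^2}\Big)^{k/2}.$$

*Proof.* **Cells.** Each point of a simplex has a relative neighborhood that is a parallelepiped: drop a positive barycentric coordinate and take a small box in the others. By triangulation and compactness, $\mathcal X$ is a finite union of parallelepipeds $P_l$. Let $\chi(x)=1/\#\{l:x\in P_l\}$.

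Cut each $P_l$ into $J^d$ congruent blocks. For a block $B$ and a measure $\omega$, write $\omega_B=\chi\omega|_B$. With $w^\star=\sum_{i\in I_z}w_i^\star\delta_{X_i}$, we have $\omega=\sum_B\omega_B$ almost surely for each $\omega\in\{\alpha,a,w^\star\}$.

Identify each block affinely with $[-1,1]^d$. Cut it into cells at the points $\cos(i\pi/N)$ in each coordinate, where $N=\lceil k/\epsilon\rceil$. Our event is
$$|a_B(Q)/\alpha_B(Q)-1|\le\epsilon,\qquad|w_B^\star(Q)/\alpha_B(Q)-1|\le\epsilon\qquad\text{for every cell }Q\text{ of every block }B. \tag{9}$$
The $i$th interval from the nearer endpoint has length at least $i/N^2$. Put $T=\epsilon^2n/(JN^2)^d$. By Bernstein's probability inequality, (9) fails with probability at most
$$CJ^d\sum_{i_1,\dots,i_d\ge1}e^{-c_1Ti_1\cdots i_d}.$$
Since $i_1\cdots i_d\ge1+\sum_j(i_j-1)$, this is at most $CJ^de^{-c_1T}$ when $T\ge1$. For $T<1$, the stated probability bound is trivial.

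**Polynomials.** Work in the coordinates of one block. A univariate polynomial $q$ of degree at most $2k$ satisfies the $L^1$ Markov and Bernstein inequalities
$$\int_{-1}^1|q'|\le Ck^2\int_{-1}^1|q|,\qquad\int_{-1}^1\sqrt{1-x^2}\,|q'|\le Ck\int_{-1}^1|q|$$
(Hille et al., 1937; Ditzian and Totik, 1987, Section 8.4). The grid interval containing $x$ has length at most $\ell(x)=C(\sqrt{1-x^2}/N+N^{-2})$. The two inequalities give $\int\ell\,|q'|\le C\epsilon\int|q|$.

On an interval, $q(x)$ equals its mean plus the integral of $q'$ against a function bounded by one. Apply this in each variable to a polynomial $q$ of degree at most $2k$ in each coordinate. With $\partial_A=\prod_{j\in A}\partial_j$, we obtain
$$\sum_Q|Q|\operatorname{osc}_Qq\le2\sum_{\emptyset\ne A\subseteq\{1,\dots,d\}}\int\prod_{j\in A}\ell(x_j)\,|\partial_Aq|\le C\epsilon\int|q|.$$
For $f\in\{q,|q|\}$ and $\omega\in\{a,w^\star\}$, (9) gives
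$$\Big|\int_Qf\,d(\omega_B-\alpha_B)\Big|\le2\alpha_B(Q)\operatorname{osc}_Qq+\epsilon\int_Q|q|\,d\alpha_B .$$
Sum over $Q$ and use the density bounds. For small $\epsilon_0$, this yields
$$\Big|\int q\,d(a_B-w_B^\star)\Big|\le C\epsilon\int|q|\,dw_B^\star,\qquad\int|q|\,da_B\le2\int|q|\,dw_B^\star. \tag{10}$$

**The factor $g$.** Every cell contains a sample point and has diameter at most $C/(JN)\le\sqrt{\lambda\log n}$. Differentiating (1) gives
$$\nabla\log g(x)=\frac2\lambda\int(x-y)K(x,y)\,da(y).$$
By Lemma 2(iii), $\log g$ is Lipschitz in block coordinates, with constant $L\le C\{\log n/(\lambda J^2)\}^{1/2}\le C\epsilon\sqrt k$.

Let $\bar g(x)=E\,g(W)$ be the tensor Bernstein polynomial of $g$. Here the coordinates $W_j$ are independent, and each averages $k$ independent signs with mean $x_j$. Then $\bar g$ has degree at most $k$ in each coordinate. By Hoeffding's inequality,
$$|\bar g(x)/g(x)-1|\le Ee^{L|W-x|}-1\le C\epsilon .$$
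Applying (10) to $q=p\bar g$ shows that, for every polynomial $p$ of degree at most $k$,
$$\Big|\int pg\,d(a_B-w_B^\star)\Big|\le C\epsilon\int|pg|\,dw_B^\star .$$
By the Hahn–Banach theorem in $L^1(w_B^\star)$, there is a function $\psi_B$ with $|\psi_B|\le C\epsilon$ such that $(1+\psi_B)w_B^\star$ and $a_B$ integrate every such $pg$ equally. Put $\omega=\sum_B(1+\psi_B)w_B^\star$. This measure is nonnegative, and its mass $t$ satisfies $|t-1|\le C\epsilon\le1/2$.

**The divergence.** If $\|f\|_{\mathcal H}\le1$, the reproducing property bounds the square of any $k$th derivative of $f$ along a unit vector by $(2k)!/(k!\lambda^k)\le(4/\lambda)^kk!$. Each block has diameter at most $C/J$. On a block, $f$ is therefore within $\{C/(\lambda kJ^2)\}^{k/2}$ of a Taylor polynomial of degree $k-1$. With (6), this gives
$$\|\omega-a\|_K\le3\sqrt n\,\{C/(\lambda kJ^2)\}^{k/2}.$$
Set $w^\circ=\omega/t$. The measure $\omega-ta$ is the component of $\omega-a$ that is $K$-orthogonal to $a$. Hence $D(w^\circ)\le2\|\omega-a\|_K$, and (8) completes the proof. ∎

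For the rest of this subsection, $n$ is large, $\lambda\ge n^{-b}$ and $R=\lambda\kappa$. Constants may depend on $b$ and $\delta$. Uniformly in $\lambda$,
$$R\ge n^{1/(2d)-b},\qquad n\le R^C,\qquad1/\lambda=\kappa/R=o(\kappa).$$
We use the polynomial $q_k$ of degree $k-1$ defined by $q_k(\sin^2\phi)=\sin^2(k\phi)/(k^2\sin^2\phi)$. It satisfies
$$q_k(0)=1,\qquad0\le q_k(t)\le\min\{1,1/(k^2t)\}\ \text{ on }(0,1],\qquad q_k(t)\ge1\ \text{ for }t<0. \tag{11}$$
The last inequality follows by taking $\phi$ imaginary.

**Lemma 5.** *For each $\delta>0$, there is a constant $C$ such that the following holds for large $n$ with probability at least $1-\delta$. For all $\lambda\ge n^{-b}$, all $\omega\in\Delta_z$ and all probability measures $\nu$ on $\mathbb I$,*
$$\|g_\nu(\omega-a)\|_G\ge R^{-C\kappa}.$$

*Proof.* Choose an affine function $t$ that maps $\mathcal X$ onto $[0,1]$ and vanishes on $\mathcal X$ only at a vertex $x_0$. Then $|x-x_0|\le C_0t(x)$ on $\mathcal X$. Let $t_1<\dots<t_n$ be the ordered values of $t(X_i)$, and put $u_l=\kappa^2t_l$.

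Since $\kappa^{2d}=n$, the mean measure of the points $u_l$ has density at most $Cu^{d-1}$. It gives $[0,u]$ mass at least $u^d/C$ for $u\le\kappa^2$.

Let $j$ be the first rank held by a unit outside $I_z$, and let $y$ be that unit's covariate. There are constants $j_0$ and $A$ such that, with probability at least $1-\delta$,
$$j\le j_0,\qquad u_{j_0+1}\le A,\qquad\min_{l\le j_0+1}(u_{l+1}-u_l)\ge1/A,\qquad\sum_l(1+u_l)^{-d-1}\le A. \tag{12}$$
Indeed, $P(j>j_0)\le(1-\zeta)^{j_0}$. A binomial tail bound gives $u_{j_0+1}\le A_1$ with high probability when $A_1$ is large. The expected number of pairs at distance below $1/A$, with one point in $[0,A_1]$, is at most $CA_1^{2d-1}/A$. The last sum has bounded expectation. It suffices to choose $j_0$, $A_1$ and $A$ in that order.

On the event (12), put $r=j_0+d+1$ and define, with $t=t(x)$,
$$p(x)=-\prod_{l\le j+1,\ l\ne j}\frac{t-t_l}{t_j-t_l}\cdot\Big\{\frac{q_k(t-t_{j+1})}{q_k(t_j-t_{j+1})}\Big\}^r\Big(\frac{1-t}{1-t_j}\Big)^{\lceil C_0\kappa\rceil}.$$
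Then $p(y)=-1$, and $p$ vanishes at the other units of rank at most $j+1$.

Consider a unit $X_i$ of rank $l\ge j+2$. There $p\ge0$, and (12) gives $u_l-u_{j+1}\ge(1+u_l)/C$. The three factors of $p$ are bounded in absolute value by
$$C(1+u_l)^{j_0},\qquad C(\kappa/k)^{2r}(1+u_l)^{-r},\qquad e^{-C_0\kappa(t_l-t_j)}\le Ce^{-\kappa|X_i-y|}.$$
The second bound uses (11). The third uses $|X_i-y|\le C_0(t_l+t_j)$ and $\kappa t_j\le A/\kappa$. These constants do not depend on $k$. Taking $k=\lceil C_1\kappa\rceil$ with $C_1$ large therefore gives
$$\sum_{i:X_i\ne y}p(X_i)e^{\kappa|X_i-y|}\le\tfrac12 .$$
The polynomial $p$ has degree at most $C\kappa$. It also satisfies $\|p\|_\infty\le e^{C\kappa}$, because $|q_k|\le C^k$ on any fixed bounded interval.

By (1), $\log g_\nu$ is Lipschitz on $\mathbb I$ with constant $4\sqrt d/\lambda\le\kappa$. By (5), $g_\nu\ge e^{-\kappa}$. Since $p\ge0$ on the support of $\omega$,
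$$\int p\,G(\cdot,y)\,g_\nu\,d(\omega-a)\ge\frac{g_\nu(y)}n\Big\{1-\sum_{i:X_i\ne y}p(X_i)e^{\kappa|X_i-y|}\Big\}\ge\frac{e^{-\kappa}}{2n}.$$
Lemma 2(i) now gives the result. ∎

We next bound the number of sample points in a polynomial sublevel set of very small probability.

**Lemma 6.** *Fix $m\ge1$. With probability at least $1-2/n$, every set $U=\{|p|\le1\}$ with $\deg p<m$ and $\alpha(U)\le1/(2n^2)$ contains fewer than $7m^d$ sample points.*

*Proof.* Draw $n^2$ further points from $\alpha$. If a violating set exists, it misses all the new points with conditional probability at least $1/2$.

The nonnegativity sets of polynomials of degree below $m$ have VC dimension at most $m^d$. Each $U$ is an intersection of two such sets. By Sauer's lemma, the sets $U$ have at most $(n^2+n+1)^{2m^d}\le n^{6m^d}$ traces on the pooled points.

By exchangeability, a given trace of size at least $7m^d$ lies within the original sample with probability at most $n^{-7m^d}$. A violating set thus exists with probability at most $2n^{-m^d}$. ∎

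We can now prove the theorem. None of the events used below depends on $\lambda$. We choose the constants so that their failure probabilities, over both groups, sum to at most $\delta$.

**Part (a).** Apply Lemma 4 with $J=1$, $\epsilon=\epsilon_0$ and $k=\lfloor c_1\kappa\rfloor$. Its failure probability is as small as we wish when $c_1$ is small, and it gives $S_\lambda(\hat w_z,a)\le R^{-k/4}$. The lower bound follows from Lemma 5 with $\nu=a$, together with (8).

**The largest weight.** By (a) and (8), $D(\hat w_z)\le R^{-\kappa/C}$. Lemma 2(ii) then provides $c_2>0$ such that
$$\Big|\int p\,d(\hat w_z-a)\Big|\le\|p\|_\infty/n\qquad\text{whenever }\deg p\le c_2\kappa. \tag{13}$$
Now take $k=\lfloor c_2\kappa/(2d)\rfloor$, and cut $\mathbb I$ into $k^d$ equal cubes. With probability tending to one, each has $a$-mass at most $Ck^{-d}$, by Bernstein's inequality.

For $i\in I_z$, let $p(x)=\prod_{l=1}^dq_k\{(x_l-X_{il})^2/4\}$. By (11), $p(X_i)=1$ and
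$$0\le p(x)\le\prod_{l=1}^d\min\{1,\ 4k^{-2}(x_l-X_{il})^{-2}\}\qquad\text{on }\mathbb I .$$
Summing over the cubes gives $\int p\,da\le Ck^{-d}$. By (13), $\hat w_i\le\int p\,d\hat w_z\le Ck^{-d}+1/n\le C/\sqrt n$.

**The optimality condition.** Write $w=\hat w_z$, and let $(u,v)$ solve (1) for the pair $(w,a)$. Mass can move in either direction between any two atoms of $w$. The gradient $\lambda\log(u/g_w)$ is therefore constant on its support. Rescale $(u,v)$ so that $u=g_w$ there. The second equation in (1) then gives $v=g_w$ everywhere. Thus, with $\sigma=g_w(w-a)$, the function
$$F(x)=\int G(x,y)\,d\sigma(y)=\frac1{g_w(x)}-\frac1{u(x)}$$
vanishes on the support of $w$.

By (5), $\sigma$ has total variation at most $e^\kappa$. Since $\int F\,d\sigma=\|\sigma\|_G^2$, Lemma 5 with $\nu=w$ gives a point $x^*\in\mathcal X$ with $|F(x^*)|\ge R^{-C\kappa}$. Define the entire function
$$H(x)=\int e^{(2x\cdot y-|y|^2)/\lambda}\,d\sigma(y),\qquad x\in\mathbb C^d .$$
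For real $x$, it equals $e^{|x|^2/\lambda}F(x)$. So $H$ vanishes on the support of $w$, and
$$|H(x^*)|\ge R^{-C\kappa},\qquad|H(x)|\le\exp(\kappa+2\sqrt d\,|x|/\lambda).$$

**$H$ is rarely small.** Fix a real unit vector $\theta$. Put $\phi(t)=H(x^*+t\theta)$ and $\rho=2\sqrt d$. On the disc $|t|\le R$, we have $|\phi|\le e^{C\kappa}$. Let $t_1,\dots,t_N$ be the zeros of $\phi$ in $|t|\le2\rho$, counted with multiplicity. Jensen's formula gives
$$N\le\frac{C\kappa+C\kappa\log R}{\log\{R/(2\rho)\}}\le C\kappa .$$
Let $\psi(t)=\phi(t)/\prod_l(t-t_l)$. The maximum principle on $|t|\le3\rho$ gives $|\psi|\le e^{C_1\kappa}$ there, for some constant $C_1$. Also $|\psi(0)|\ge(2\rho)^{-N}|\phi(0)|\ge R^{-C\kappa}$.

The function $C_1\kappa-\log|\psi|$ is nonnegative and harmonic on $|t|<2\rho$. Harnack's inequality therefore gives $|\psi|\ge R^{-C\kappa}$ on $|t|\le\rho$. If $|t|\le\rho$ and $t$ is at least $n^{-3}$ from every $t_l$, it follows that
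$$|\phi(t)|\ge R^{-C\kappa}n^{-3N}\ge R^{-C_2\kappa}.$$
The constant $C_2$ does not depend on $\theta$. Integrating in polar coordinates about $x^*$ yields
$$\alpha\{|H|<R^{-C_2\kappa}\}\le C\kappa n^{-3}\le1/(2n^2). \tag{14}$$

**The size of the support.** Let $A=\max(2ed,C_2+1)$ and $m=\lceil A\kappa\rceil$. The Taylor polynomial $H_m$ of $H$ at zero, of degree $m-1$, satisfies
$$\|H-H_m\|_\infty\le e^{\kappa+2d/\lambda}\Big(\frac{2ed}{\lambda m}\Big)^m\le e^{2\kappa}R^{-A\kappa}\le\tfrac13R^{-C_2\kappa}.$$
The set $U=\{|H_m|\le\frac13R^{-C_2\kappa}\}$ thus contains the support of $w$. By (14), $\alpha(U)\le1/(2n^2)$. Lemma 6 bounds the size of the support by $7m^d\le C\sqrt n$. ∎

### A.4 Proof of Corollary 1

Here and below we use Jackson's theorem: each $f\in C^s(\mathbb I)$ is within $C\|f\|_{C^s}l^{-s}$, uniformly, of a polynomial of degree at most $l$.

Apply Lemma 4 with $J=1$, $\epsilon=\epsilon_0$ and $k=\lceil n^{1/(4d)}\rceil$. Outside an event of probability at most $Ce^{-\sqrt n/C}$, we have $S_\lambda(\hat w_z,a)\le n^{-c_1k}$ for some $c_1\in(0,1]$. Lemma 1 for the pair $(\hat w_z,a)$ gives
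$$\mathrm{OT}_\lambda(\hat w_z,a)-\mathrm{OT}_\lambda(a,a)=\Phi+\lambda\int\log g\,d(\hat w_z-a),\qquad0\le\Phi\le n^{-c_1k}.$$
By (1) and (5), $\|\log g\|_{C^{8d}}\le C$ for every sample. Approximate $\log g$ at degree $\lfloor c_1k\rfloor$, and use (7) and Lemma 2(ii). In absolute value, the integral is at most
$$Ck^{-8d}+C\sqrt n\,(C/\sqrt n)^{c_1k/2}=O(n^{-2}).$$
Since $0\le\mathrm{OT}_\lambda\le4d$, we conclude that $E\{\mathrm{OT}_\lambda(\hat w_z,a)-\mathrm{OT}_\lambda(a,a)\}=O(n^{-2})$.

Next apply Lemma 1 to the pair $(a,\alpha)$. Then $E\,\mathrm{OT}_\lambda(a,a)-\mathrm{OT}_\lambda(\alpha,\alpha)=-E\Psi$, and $E\Psi$ lies between two positive constant multiples of
$$E\|a-\alpha\|_{K_\alpha}^2=\frac1n\int\|\delta_x-\alpha\|_{K_\alpha}^2\,d\alpha(x).$$
The integral is finite. It is positive because $\alpha$ is not a point mass. ∎

### A.5 Proof of Theorem 3

Let $\xi_i=Y_i-\mu_{Z_i}(X_i)$. For any weights $w$ with group measures $w_1$ and $w_0$,
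$$\tau(w)-\tau=\sum_i(2Z_i-1)w_i\xi_i+\int(\mu_1-\mu_0-\tau)\,da+\int\mu_1\,d(w_1-a)-\int\mu_0\,d(w_0-a). \tag{15}$$
Take $w=\hat w$. The second term is $O_p(n^{-1/2})$. By (13) and Jackson's theorem, the last two terms are $O_p(\kappa^{-s}+n^{-1})$. This is $o_p(n^{-1/4})$ because $s>d/2$.

Within each group, $\sum\hat w_i^2$ lies between the reciprocal of the support size and the largest weight. Theorem 2(b) therefore gives $v_n\asymp_pn^{-1/2}$.

Condition on the covariates, the treatments and $\lambda$. The $\xi_i$ are then independent and centered, with bounded fourth moments. Moreover,
$$\sum_i\hat w_i^4/v_n^2\le C\max_i\hat w_i^2/v_n=O_p(n^{-1/2}).$$
Lyapunov's theorem gives the normal limit.

The same bound and Chebyshev's inequality give $\sum_i\hat w_i^2\xi_i^2/v_n\to1$ in probability. Finally,
$$\Big|\hat v_n^{1/2}-\Big(\sum_i\hat w_i^2\xi_i^2\Big)^{1/2}\Big|\le\max_i|\hat\mu_{Z_i}(X_i)-\mu_{Z_i}(X_i)|\,\Big(\sum_i\hat w_i^2\Big)^{1/2}=o_p(v_n^{1/2}),$$
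so $\hat v_n/v_n\to1$ in probability. ∎

### A.6 Proof of Theorem 4

**Feasible weights.** We apply Lemma 4 with $\epsilon\to0$.

In case (a), take $J=1$ and $k=\lceil\sqrt{k_n\kappa}\,\rceil$. Then $k/k_n\to\infty$, $k/\kappa\to0$ and $k\ge\sqrt\kappa$. Let $\epsilon\to0$ slowly enough that $\epsilon^{2d+2}(\kappa/k)^{2d}\to\infty$ and $\epsilon^2k/\log n\to\infty$. The failure probability tends to zero, and $S_\lambda(w^\circ,a)\le n^{-k/C}\le\eta$.

In case (b), take $k=\lceil\log n\rceil$, $J=\lceil\lambda^{-1/2}\log n\rceil$ and $\epsilon=1/\log\log n$. Then
$$\lambda kJ^2\ge(\log n)^3,\qquad J^d\le n,\qquad n/(Jk^2)^d\ge(\log n)^{2d}/C .$$
The failure probability again tends to zero, and $S_\lambda(w^\circ,a)\le Cn^{3/2}\{C/(\log n)^3\}^{k/2}\le\eta$.

In both cases, $w^\circ$ is feasible for (4) with probability tending to one. On that event, $S_\lambda(\tilde w_z,a)\le2\eta$, and (8) gives $D(\tilde w_z)\le4n\sqrt{\eta/\lambda}$. Put $\gamma=1/e_z$. The minimality of $\tilde w_z$ also gives
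$$n\sum_{i\in I_z}\tilde w_i^2\le(1+C\epsilon)^2\,n\sum_{i\in I_z}(w_i^\star)^2=\int\gamma\,d\alpha+o_p(1). \tag{16}$$

**Balance.** We claim that
$$\int f\,d(\tilde w_z-a)=o_p(n^{-1/2})\qquad\text{for every }f\in C^s(\mathbb I). \tag{17}$$
In case (a), use Jackson's theorem and Lemma 2(ii) at degree $\lfloor k_n\rfloor\le\sqrt n$. They bound the absolute value by $Ck_n^{-s}+Cn^{3/2}(C/\sqrt n)^{k_n/2}$. In case (b), Lemma 2(iv) bounds it by $Cn^{-s/d}(\log n)^{11s/2}+C/n$. Both bounds are $o(n^{-1/2})$.

**Convergence of the weights.** For any fixed polynomial $p$, the Cauchy–Schwarz inequality gives
$$\Big|\int(\gamma-p)\,d\tilde w_z\Big|\le\Big(n\sum_{i\in I_z}\tilde w_i^2\Big)^{1/2}\|\gamma-p\|_{L^2(a)}.$$
Polynomials are dense in $L^2(\alpha)$. Hence (16), (17) and the law of large numbers imply that $\int\gamma\,d\tilde w_z\to\int\gamma\,d\alpha$ in probability. Using (16) again,
$$0\le n\sum_{i\in I_z}(\tilde w_i-w_i^\star)^2=n\sum_{i\in I_z}\tilde w_i^2-2\int\gamma\,d\tilde w_z+n\sum_{i\in I_z}(w_i^\star)^2\le o_p(1).$$

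**The limit.** The weights do not depend on the outcomes. Conditional on the covariates and treatments, $\sqrt n\sum_i(2Z_i-1)(\tilde w_i-w_i^\star)\xi_i$ therefore has mean zero and variance $o_p(1)$. Combining this with (15) and (17) gives
$$\sqrt n(\tilde\tau-\tau)=\frac1{\sqrt n}\sum_i\Big\{\frac{(2Z_i-1)\xi_i}{e_{Z_i}(X_i)}+\mu_1(X_i)-\mu_0(X_i)-\tau\Big\}+o_p(1).$$
The summands are independent and identically distributed, with mean zero and variance $V_{\rm opt}$. The central limit theorem completes the proof. ∎
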